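# Prediction of Spatial Point Processes: Optimal Guarantees from Finitely Many Correlation Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

When the Poisson assumption is dropped from a spatial model, it is usually replaced by control of a few correlation functions. We determine what accuracy such control can guarantee. One realization is observed in a window of volume $n$, the log-intensity is bounded and lies in a Besov ball, and the factorial cumulant densities are integrable up to a fixed order $K\ge2$. We find the minimax out-of-sample Kullback–Leibler risk for every order, dimension and smoothness, within a constant factor (a logarithm in one boundary case). An $\ell_1$-regularized Poisson criterion attains it. For planar log-intensities of bounded variation the risk is $n^{-k/(2k+2)}$, where $k=2\lfloor K/2\rfloor$, so no finite order recovers the Poisson exponent $1/2$. Up to logarithms, all these lower bounds hold for thinnings of a single stationary mixing process whose first $K$ correlation functions are exactly Poisson, even when its law is known. For Hölder log-intensities and small error levels, we also find the optimal order of the width of simultaneous intensity intervals.

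## 1 Introduction

Trees, crimes and disease cases rarely occur independently across space. Their intensity is nevertheless commonly learned from the Poisson likelihood, so it matters which guarantees survive when that likelihood is wrong. Osama, Zachariah and Stoica [1] bound the out-of-sample divergence of an $\ell_1$-regularized Poisson model under misspecification. Their result allows any bounded count distribution, but the sampled counts must be independent. This excludes clustering across regions, which can be confounded with a varying intensity in a single realization [2].

For Poisson and Gaussian data, regularized estimators resolve hot spots and edges at optimal rates that linear smoothers cannot reach [3–6]. For dependent point processes, the literature works with bounds on correlation functions or cumulants, often combined with mixing conditions. Such assumptions yield asymptotic theory for parametric and penalized Poisson fits [7–9], error expansions for kernel estimators [10], and minimax rates for the structure factor [11]. The closest rate results concern regression with independent errors, where wavelet thresholding keeps its Gaussian rates if enough moments are finite [12, 13]. There, heavier tails can be removed by a median filter [13]. It is also known that low-order correlations do not determine a point process [14, 15]. To our knowledge, the best accuracy of intensity estimation that $K$ correlation functions can guarantee has not been determined.

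In this paper we determine it for bounded log-intensities in Besov balls. The contributions are:

- an oracle inequality for a regularized Poisson criterion with dependent, unbounded counts;
- the minimax risk at every order $K$, and the exact order at which the classical exponent returns, if it ever does;
- one stationary mixing process, Poisson to order $K$, that forces these rates up to logarithms for all smoothness classes and all large windows;
- simultaneous intensity intervals for Hölder classes, whose width is of optimal order at small error levels.

The lower bounds apply to every estimator. They show that the losses come from missing information, and that no filter or other robust method can remove them.

*Notations:* $\|\cdot\|$ is the $L^2$ or Euclidean norm, and $v_1^*\ge v_2^*\ge\cdots$ are the sorted absolute entries of a vector $v$. The constants $c,C>0$ depend only on $d,K,\kappa,s,p$ and the basis, all introduced below. We write $a\asymp b$ if $cb\le a\le Cb$. Throughout, $k=2\lfloor K/2\rfloor$.

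## 2 Problem formulation

Let $\mathcal X=[0,1]^d$. We observe one realization of a point process $N$ in the window $L\mathcal X$, of volume $n=L^d$. Its intensity at $x$ is $\lambda(x/L)$, where $\lambda=e^f$ and $|f|\le1$. For a function $h$ on $\mathcal X$, put $N(h)=\sum_{x\in N}h(x/L)$.

An estimate $\widehat\lambda$ is judged by its Poisson log-loss per unit volume on an independent realization. The expected loss exceeds that of the best Poisson model by

$$
D(\lambda,\widehat\lambda)=\int_{\mathcal X}\Big(\lambda\ln\frac{\lambda}{\widehat\lambda}-\lambda+\widehat\lambda\Big).
$$

This is the continuous-space version of the excess out-of-sample divergence in [1].

Let $c_m$ be the factorial cumulant density of order $m$ [16]. The first $K$ of these carry the same information as the first $K$ correlation functions. We write $N\in\mathcal P_K(\kappa)$ if

$$
\sup_x\int|c_m(x,x_2,\dots,x_m)|\,dx_2\cdots dx_m\le\kappa,\qquad m=2,\dots,K. \tag{1}
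$$

This is Brillinger's mixing condition up to order $K$. A process is *Poisson to order $K$* if $c_2=\dots=c_K=0$.

Our lower bounds use a standard submodel. Given a stationary process $\Phi$ of intensity $e$, its *thinning by $f$* keeps each point $x\in L\mathcal X$ independently with probability $e^{f(x/L)-1}$. Thinning multiplies $c_m$ by the retention probabilities. Hence, if $\Phi$ is Poisson to order $K$, so are its thinnings.

For $s>0$ and $1\le p\le\infty$, the Besov ball is

$$
\mathcal F(s,p)=\big\{f:\ |f|\le1,\ \ \|\Delta_h^rf\|_{L^p}\le|h|^s\text{ for all }h\big\},\qquad r=\lfloor s\rfloor+1.
$$

Here $\Delta_h^r$ is the $r$th difference, and the norm is taken where that difference is defined. The case $p=\infty$ gives Hölder–Zygmund classes, whose members we take to be continuous. Small $p$ permits hot spots and edges. Our goal is the smallest risk that can be guaranteed over $f\in\mathcal F(s,p)$ and $N\in\mathcal P_K(\kappa)$.

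## 3 Inference method

We first prove a guarantee for a regularized criterion. We then show that it gives the optimal rates, and finally turn to intensity intervals.

### 3.1 Spatial model

Let $\{\psi_{j,l}\}$ be a boundary-adapted orthonormal wavelet basis on $\mathcal X$ with more than $s$ vanishing moments. Level $j$ has $M_j\asymp2^{jd}$ functions, and the coarsest level includes the scaling functions. Put $\sigma=s/d$. We use the following standard facts [17], where $\theta_j(f)$ is the coefficient vector of $f\in\mathcal F(s,p)$ at level $j$:

$$
\Big\|\sum_lv_l\psi_{j,l}\Big\|_\infty\le CM_j^{1/2}\|v\|_\infty,\qquad
\|\theta_j(f)\|_p\le CM_j^{1/p-1/2-\sigma},\qquad
\|\theta_j(f)\|_\infty\le CM_j^{-1/2}. \tag{2}
$$

We model the log-intensity by $g_\theta=\sum_{j,l}\theta_{j,l}\psi_{j,l}$, using the first $J$ levels, all with $M_j\le n$.

Write $[v]$ for $v$ clipped to $[-1,1]$. Let $B$ be the function with $B(v)=e^v$ on $[-1,1]$ and $B''(v)=e^{[v]}$ everywhere, so that $1/e\le B''\le e$. Define

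$$
\widetilde D(g)=\int_{\mathcal X}\big(B(g)-B(f)-\lambda\,(g-f)\big).
$$

Then $\widetilde D(g)\le\frac e2\|g-f\|^2$ for every $g$, and $\widetilde D(g)=D(\lambda,e^g)$ when $|g|\le1$.

### 3.2 Regularized learning criterion

Given weights $w_{j,1}\ge w_{j,2}\ge\dots\ge0$ at each level, let

$$
\widehat\theta=\arg\min_\theta\ \int_{\mathcal X}B(g_\theta)-\frac1nN(g_\theta)+\sum_{j,i}w_{j,i}\,(\theta_j)_i^*,
\qquad \widehat\lambda=\exp\,[g_{\widehat\theta}]. \tag{3}
$$

With equal weights within each level, this is a weighted $\ell_1$ criterion as in [1], with the exponential continued quadratically outside $[-1,1]$. Decreasing weights give the sorted $\ell_1$ penalty of [18].

**Theorem 1.** *Let $N\in\mathcal P_K(\kappa)$ and $|f|\le1$. For a model $g$, let $S_j$ be its number of nonzero coefficients at level $j$. There is a constant $\kappa_*$, depending only on $d,K,\kappa$ and the basis, for which the following hold.*

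*(a) If $w_{j,i}=w_j>0$, then for every model $g$,*

$$
\boxed{\ \mathbb E\,D(\lambda,\widehat\lambda)\le\widetilde D(g)+e\sum_j\Big(4S_jw_j^2+\kappa_*M_j\,n^{-k/2}w_j^{2-k}\Big).\ }
$$

*(b) If $\delta\in(0,1)$ and $w_{j,i}=n^{-1/2}\big(\kappa_*JM_j/(\delta i)\big)^{1/k}$, then with probability at least $1-\delta$, for all models $g$ simultaneously,*

$$
D(\lambda,\widehat\lambda)\le\widetilde D(g)+4e\sum_j\sum_{i\le S_j}w_{j,i}^2 .
$$

The theorem needs no independence, no bound on the counts and no smoothness. The model need not contain $f$.

#### 3.2.1 Proof of theorem

Let $\xi_{j,l}=n^{-1}N(\psi_{j,l})-\int\psi_{j,l}\lambda$. The Appendix shows that (1) implies

$$
\mathbb E\,\xi_{j,l}^k\le\kappa_*n^{-k/2}. \tag{4}
$$

Fix $g=g_\theta$ and put $v=\widehat\theta-\theta$. Denote the penalty at level $j$ by $\Omega_j$. The criterion is strongly convex with modulus $1/e$, and therefore

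$$
\widetilde D(g_{\widehat\theta})\le\widetilde D(g)+\sum_j\Big(\xi_j^\top v_j+\Omega_j(\theta_j)-\Omega_j(\widehat\theta_j)-\frac{\|v_j\|^2}{2e}\Big).
$$

Consider one level and drop its index. We use an argument from [19]. List the support of $\theta$ first, in decreasing order of $|\theta_i|$, and then the other indices in decreasing order of $|v_i|$. By rearrangement, $\Omega(\widehat\theta)\ge\sum_iw_i|\widehat\theta_i|$. Also $|v_i|\ge v_i^*$ for $i>S$. Hence

$$
\Omega(\theta)-\Omega(\widehat\theta)\le\sum_{i\le S}w_iv_i^*-\sum_{i>S}w_iv_i^* .
$$

Since $\xi^\top v\le\sum_i\xi_i^*v_i^*$, the level contributes at most

$$
\sum_i\Big(\big\{(\xi_i^*-w_i)_++2w_i\mathbf 1_{i\le S}\big\}v_i^*-\frac{(v_i^*)^2}{2e}\Big)
\le e\sum_i(\xi_i^*-w_i)_+^2+4e\sum_{i\le S}w_i^2 .
$$

The convex function $t\mapsto B(t)-\lambda t$ is minimized at $f\in[-1,1]$. Clipping therefore gives $D(\lambda,\widehat\lambda)\le\widetilde D(g_{\widehat\theta})$.

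Part (a) follows from (4) and $(|\xi|-w)_+^2\le w^{2-k}\xi^k$.

For (b), Markov's inequality and a union bound show that, with probability at least $1-\delta$, every level satisfies $\sum_l\xi_{j,l}^k\le\kappa_*JM_jn^{-k/2}/\delta$. Since $i(\xi_i^*)^k$ is at most this sum, $\xi_i^*\le w_i$ for all $i$. ∎

#### 3.2.2 Minimization algorithm

The Hessian of the smooth part of (3) has eigenvalues in $[1/e,e]$. Proximal gradient descent with step $1/e$ is thus a contraction with factor $1-e^{-2}$, whatever the data. Its proximal step is soft thresholding, or the sorted version in [18].

### 3.3 Optimal out-of-sample accuracy

Define $u=(\sigma-1/p)_+$ and $\beta=\min(\sigma p,1)$, so that $\sigma=u+\beta/p$. Let

$$
\boxed{\ \eta_K=\min\Big\{\frac{2\sigma}{2\sigma+1},\ \frac{2u+\beta}{1+2u+2\beta/k}\Big\}.\ } \tag{5}
$$

**Theorem 2.** *Fix $d\ge1$, $K\ge2$, $\kappa\ge0$, $s>0$ and $1\le p\le\infty$, and let $n$ be sufficiently large.*

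*(a) For suitable levels and weights in (3),*

$$
\mathbb E\,D(\lambda,\widehat\lambda)\le Cn^{-\eta_K}
$$

*for all $f\in\mathcal F(s,p)$ and $N\in\mathcal P_K(\kappa)$. The bound has an extra factor $\ln n$ if $p<2$ and $k(s+d/2-d/p)=2s$.*

*With all levels $M_j\le n$ and the weights of Theorem 1(b), which do not depend on $(s,p)$, we have $D(\lambda,\widehat\lambda)\le C\delta^{-2/k}(\ln n)^3n^{-\eta_K}$ with probability at least $1-\delta$.*

*(b) There is a stationary process $\Phi$, Poisson to order $K$ and with a finite range of dependence, such that every estimator based on its thinning by $f$ satisfies*

$$
\sup_{f\in\mathcal F(s,p)}\mathbb E\,D(\lambda,\widehat\lambda)\ge cn^{-\eta_K}.
$$

*This process may depend on $n,s,p$.*

*(c) There is a single stationary process $\Phi$, Poisson to order $K$ and mixing in the ergodic sense, for which the same lower bound holds with an extra factor $(\ln n)^{-6}$. It depends only on $d$ and $K$.*

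*In (b) and (c) the estimator may know the law of $\Phi$.*

The first exponent in (5) is the classical one, $2s/(2s+d)$. After cross-multiplication, the second exponent minus the first has the sign of $1+2\sigma-2/p-4\sigma/k$. Thus

$$
\eta_K=\frac{2s}{2s+d}\quad\Longleftrightarrow\quad k\Big(s+\frac d2-\frac dp\Big)\ge2s. \tag{6}
$$

For $p\ge2$ the pair correlation is enough. For $p<2$ a higher order is needed. If $s\le d/p-d/2$, then $\eta_K$ remains strictly below its limit $\sigma p$ at every finite order. A Poisson process belongs to every $\mathcal P_K(\kappa)$, so it permits exponents arbitrarily close to that limit.

Two further consequences are that an odd order adds nothing to the even order below it, and that exact Poisson correlations give the same exponent as the mere bound (1).

#### 3.3.1 Proof of the upper bounds

For $p>2$ we have $\mathcal F(s,p)\subset\mathcal F(s,2)$, and the exponents agree by (6). So assume $p\le2$. Set

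$$
M_{\rm d}=n^{1/(2\sigma+1)},\qquad M_{\rm s}=n^{1/(1+2u+2\beta/k)}. \tag{7}
$$

Since $p\le k$, we have $M_{\rm d}\le M_{\rm s}\le n$, with $M_{\rm d}=M_{\rm s}$ only if $p=k=2$.

Use the levels with $M_j\le M_{\rm s}$ and the weights $w_j=\tau(M_j)/\sqrt n$, where

$$
\tau(M)=1\quad(M\le M_{\rm d}),\qquad \tau(M)^{k-p}=\big(M^{2\sigma+1}/n\big)^{p/2}\quad(M_{\rm d}<M\le M_{\rm s}).
$$

Let $g$ keep those coefficients of $f$ on these levels that exceed $w_j$ in absolute value.

Consider a level of size $M$, and write $\tau=\tau(M)$ and $w=w_j$. If $M>M_{\rm d}$, then (2) gives

$$
w^{-p}\|\theta_j(f)\|_p^p\le CM\big(M^{2\sigma+1}/n\big)^{-p/2}\tau^{-p}=CM\tau^{-k}.
$$

It follows that $S_j\le CM\tau^{-k}$, and that the squares of the discarded coefficients sum to at most $Cw^2M\tau^{-k}$. Both statements are trivial if $M\le M_{\rm d}$. The contribution of the level to Theorem 1(a) is therefore at most $CG(M)$, where

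$$
G(M)=M\tau(M)^{2-k}/n .
$$

On the omitted levels, (2) gives $\|\theta_j(f)\|_\infty\le CM_j^{-1/2-u}$. Hence

$$
\|\theta_j(f)\|^2\le\|\theta_j(f)\|_\infty^{2-p}\|\theta_j(f)\|_p^p\le CM_j^{-2u-\beta},
$$

and these levels contribute at most $CM_{\rm s}^{-2u-\beta}$ in total.

The function $G$ is linear up to $M_{\rm d}$ and is a constant times a power of $M$ between $M_{\rm d}$ and $M_{\rm s}$. Using $\tau(M_{\rm s})=M_{\rm s}^{\beta/k}$ when $M_{\rm s}>M_{\rm d}$, we obtain

$$
G(M_{\rm d})=M_{\rm d}^{-2\sigma},\qquad G(M_{\rm s})=M_{\rm s}^{-2u-\beta}.
$$

These are the two rates in (5). The sum over levels is geometric, and so is at most $Cn^{-\eta_K}$, unless the two rates coincide and $M_{\rm d}<M_{\rm s}$. In that case there are at most $C\ln n$ terms, each at most $Cn^{-\eta_K}$.

For the sorted weights, take the same $g$ in Theorem 1(b). Since $S_j\le CM\tau^{-k}$,

$$
\sum_{i\le S_j}(M/i)^{2/k}\le C(\ln n)\,M\tau^{2-k}.
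$$

The factor $J^{2/k}$ and the sum over levels each cost at most another $C\ln n$. This proves (a). ∎

#### 3.3.2 Proof of the lower bounds

We construct a process containing rare *decoys*. These are patches that look exactly like a bump in the intensity, but do not affect the first $K$ correlation functions. Altering cell counts while preserving Poisson moments goes back to Baddeley and Silverman [14] for order two. Hiding a component behind matched moments is familiar from work on limited independence and statistical queries [20–22].

**Lemma 1.** *For each $\nu_0>0$ there is $c_1=c_1(K,\nu_0)>0$ with the following property. Let $\nu\ge\nu_0$, $0<b\le1$ and $\rho=c_1\max(1,b^2\nu)^{-k/2}$. Then some distribution $P^*$ on the nonnegative integers has the same first $K$ moments as $\mathrm{Poi}(\nu)$ and satisfies*

$$
P^*\ge\tfrac12\,\mathrm{Poi}(\nu)+\rho\,\mathrm{Poi}\big((1+b)\nu\big).
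$$

The proof is in the Appendix.

**Step 1: the process.** Let $Q=[-\frac12,\frac12]^d$. Fix a smooth function $\zeta:\mathbb R^d\to[0,1]$, supported in $Q$, with $\zeta(0)=1$.

A *type* is a pair $z=(\ell,a)=(2^j,2^{-i})$ with integers $i,j\ge1$. Choose numbers $q_z\ge0$ with $\sum_zq_z\le1$. For each type, independently, place germs $x$ by a Poisson process of intensity $q_z\ell^{-d}$ on $\mathbb R^d$. Each germ carries:

- a *grain* $x+2\ell Q$;
- a *core* $x+\ell Q$;
- a *center* $y$, uniform in the core.

A grain is *active* if it meets no other grain of equal or larger size. This is a Matérn-type rule, and it makes the active grains disjoint. The expected number of equal or larger grains meeting a given grain is at most

$$
\sum_{z':\,\ell'\ge\ell}q_{z'}(\ell')^{-d}(2\ell+2\ell')^d\le4^d. \tag{8}
$$

For a grain with center $y$, put

$$
b=e^a-1,\qquad \varphi(x)=\frac{e^{a\zeta((x-y)/\ell)}-1}{b},\qquad \nu=e\int\varphi .
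$$

The function $\varphi$ is supported in the grain and takes values in $[0,1]$. Moreover, $a\le b\le2a\le1$ and $\frac e2\ell^d\int\zeta\le\nu\le e\ell^d$. Lemma 1 thus applies with one $\nu_0$ for all types, and

$$
\rho\asymp\max(1,a^2\ell^d)^{-k/2}. \tag{9}
$$

Outside the active grains, let $\Phi$ be Poisson with intensity $e$. Independently in each active grain, let $\Phi$ consist of a Poisson process of intensity $e(1-\varphi)$, together with $Z\sim P^*$ independent points of density proportional to $\varphi$.

For $m\le K$, the $m$th factorial moment of $Z$ is $\nu^m$. These $Z$ points therefore form a process that is Poisson to order $K$, with intensity $e\varphi$. Factorial cumulants add under independent superposition. Given the grains and centers, the factorial moment densities of $\Phi$ are thus $e^m$ for $m\le K$. The same holds unconditionally, so $\Phi$ is Poisson to order $K$.

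The process $\Phi$ is a translation-equivariant function of a stationary marked Poisson process. It is consequently stationary and mixing. If only one $q_z$ is nonzero, its range of dependence is finite.

Finally, use Lemma 1 to give each grain an independent label:

- *blank*, with probability $1/2$, when $Z\sim\mathrm{Poi}(\nu)$;
- *decoy*, with probability $\rho$, when $Z\sim\mathrm{Poi}((1+b)\nu)$;
- *other*, when $Z$ comes from the remainder of $P^*$.

In an active blank grain, $\Phi$ is Poisson with intensity $e$, so we may forget its center. In an active decoy grain, $\Phi$ is Poisson with intensity $e\cdot e^{a\zeta((x-y)/\ell)}$.

**Step 2: a prior on the intensity.** With the notation (7), take either

$$
(M_*,a_*,\pi)=(M_{\rm d},M_{\rm d}^{-\sigma},1)\qquad\text{or}\qquad(M_*,a_*,\pi)=(M_{\rm s},M_{\rm s}^{-u},M_{\rm s}^{-\beta}).
$$

For every $p\in[1,\infty]$, both choices satisfy

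$$
a_*\le1,\qquad M_*\pi\ge1,\qquad a_*\pi^{1/p}=M_*^{-\sigma},\qquad a_*^2n/M_*=\pi^{-2/k}. \tag{10}
$$

The two values of $a_*^2\pi$ are the two rates in (5). Also, $M_*$ and $n/M_*$ tend to infinity.

Choose the type $z=(\ell,a)$ with $M:=n/\ell^d\in[M_*,2^dM_*)$ and $a\in(c_0a_*/2,c_0a_*]$, where $c_0\le1/2$ is a small constant. By (9) and (10), $\rho\asymp\pi$.

Divide the window into $H=\max\{1,\lfloor(M\pi)^{1/d}/16\rfloor\}^d$ equal cubes $U$. Then $H\le M\pi$ and $H\asymp M\pi$. For large $n$, each cube has side at least $16\ell$. Let $U^\circ$ be the concentric cube of half the side.

Draw $y_U$ uniformly in $U^\circ$, independently for all $U$ and independently of $\Phi$. Set

$$
f(x)=\sum_Ua\,\zeta\big((Lx-y_U)/\ell\big).
$$

The bumps are disjoint, so $|f|\le1$. Their total volume is at most $\pi$. Bounding differences by either the function or its derivatives of order $r$ gives

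$$
\|\Delta_h^rf\|_{L^p}\le Ca\pi^{1/p}\min(1,|h|M^{1/d})^r\le Ca\pi^{1/p}M^\sigma|h|^s\le Cc_0|h|^s .
$$

Here $C$ does not depend on $c_0$. Thus $f\in\mathcal F(s,p)$ for small $c_0$.

**Step 3: exchanging a bump with a decoy.** Fix $U$, and let $E_U$ be the event that both of the following hold:

1. $y_U$ lies in the core of an active blank grain $G$ of type $z$;
2. exactly one decoy grain $G'$ of type $z$ has its center $y'$ in $U^\circ$, and $G'$ is active.

On this event the two grains are uniquely determined and disjoint. Each lies within sup-distance $3\ell/2$ of $U^\circ$, and hence inside $U$.

Define an involution of $E_U$ as follows. Make $G$ a decoy with center $y_U$, make $G'$ blank, and move the true bump to $y'$. Call the new log-intensity $f'$. Activity does not depend on labels or centers, so it is unchanged.

The involution preserves probability. Indeed, condition on the germs, their types, and all variables other than $y_U$ and the labels and centers of $G,G'$. Before and after the exchange, the remaining variables have probability element

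$$
\frac{dy_U}{|U^\circ|}\cdot\frac12\cdot\frac{\rho\,dy'}{\ell^d}.
$$

It also preserves the conditional law of the observed process $N$. In both configurations, $N$ is Poisson with intensity $e^{a\zeta((x-y_U)/\ell)}$ in $G$ and $e^{a\zeta((x-y')/\ell)}$ in $G'$, where $y_U,y'$ denote the original positions. Nothing changes elsewhere. Therefore

$$
(N,f,f')\ \text{ and }\ (N,f',f)\ \text{ have the same law on }E_U. \tag{11}
$$

**Step 4: the probability of $E_U$.** Write $q=q_z$. Blank grains of type $z$ with $y_U$ in their core have mean number $q/2$. Decoy grains of type $z$ with center in $U^\circ$ have mean number

$$
\mu=q\rho|U^\circ|/\ell^d\asymp q\rho M/H\asymp q .
$$

The grains $G,G'$ are disjoint if $|y_U-y'|_\infty>3\ell$. Since $U^\circ$ has side at least $8\ell$, this holds for at least a quarter of the positions $y'$.

Given such a pair, $E_U$ occurs if no further grain deactivates either of them and no further decoy of type $z$ has its center in $U^\circ$. By (8), the offending grains have mean number at most $2\cdot4^d+\mu$. The two-point Mecke formula [23] now gives

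$$
\Pr(E_U)\ge\frac q2\cdot\frac\mu4\cdot e^{-2\cdot4^d-\mu}\ge cq^2. \tag{12}
$$

**Step 5: the risk.** For any estimator, put $\widehat f=[\ln\widehat\lambda]$. Clipping and convexity give $D(\lambda,\widehat\lambda)\ge\|\widehat f-f\|^2/(2e)$.

On $E_U$, the difference $f-f'$ consists of two disjoint bumps in $U/L$, so $\|f-f'\|^2=2a^2\|\zeta\|^2/M$. Combining (11) with $(\widehat f-f)^2+(\widehat f-f')^2\ge(f-f')^2/2$ yields

$$
\mathbb E\int_{U/L}(\widehat f-f)^2\ge\Pr(E_U)\,\frac{a^2\|\zeta\|^2}{2M}.
$$

Summing over the $H$ cubes and using (12), the Bayes risk is at least $cq^2a_*^2\pi$. For the better of the two choices in Step 2, this is $cq^2n^{-\eta_K}$.

For (b), set $q_z=1$ for the chosen type and $q_z=0$ otherwise.

For (c), set $q_z=(i+j)^{-3}$ for every type $(2^j,2^{-i})$. These numbers sum to less than one, and the resulting process does not depend on $n,s,p$. The chosen type has $i+j\le C\ln n$, so $q^2\ge c(\ln n)^{-6}$. ∎

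### 3.4 Intensity intervals

For Hölder classes, (6) shows that the order $K$ does not affect the rate of the divergence. It does affect intervals that cover the intensity at all locations simultaneously. Put

$$
\varepsilon_n=n^{-s/(2s+d+2d/k)}.
$$

**Theorem 3.** *Fix $d,K,\kappa,s$, and let $n$ be sufficiently large.*

*(a) For each $\alpha\in(0,1)$ there are intervals $\Lambda_\alpha(x)$ of width $C\alpha^{-1/k}\varepsilon_n$ such that*

$$
\Pr\{\lambda(x)\in\Lambda_\alpha(x)\text{ for all }x\in\mathcal X\}\ge1-\alpha \tag{13}
$$

*for all $f\in\mathcal F(s,\infty)$ and $N\in\mathcal P_K(\kappa)$.*

*(b) There are $\alpha_0=\alpha_0(d,K,s)>0$ and a stationary process $\Phi$, Poisson to order $K$ and possibly depending on $n$ and $s$, with the following property. Suppose that $\alpha\le\alpha_0$, and that a method satisfies (13) for the thinnings of $\Phi$ by all $f\in\mathcal F(s,\infty)$. Then, for some such $f$, its largest width is at least $c\varepsilon_n$ with probability at least $2\alpha_0$.*

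Compared with the Poisson exponent $s/(2s+d)$, the dimension is multiplied by $1+2/k$. If only the pair correlation is controlled, it doubles.

#### 3.4.1 Proof of theorem

For $p=\infty$ we have $u=\sigma$, $\beta=1$ and $\varepsilon_n=M_{\rm s}^{-\sigma}$.

Smooth functions act boundedly on bounded Hölder–Zygmund balls [24], so $\lambda=e^f$ also satisfies the coefficient bound (2) with $p=\infty$. Define

$$
\widetilde\lambda=\sum_{j:\,M_j\le M_{\rm s}}\ \sum_ln^{-1}N(\psi_{j,l})\,\psi_{j,l}.
$$

By (2), its bias is at most $C\varepsilon_n$ uniformly. By (2) and (4),

$$
\Big(\mathbb E\|\widetilde\lambda-\mathbb E\widetilde\lambda\|_\infty^k\Big)^{1/k}
\le C\sum_{j:\,M_j\le M_{\rm s}}M_j^{1/2+1/k}n^{-1/2}\le C\varepsilon_n .
$$

Markov's inequality proves (a) for intervals centered at $\widetilde\lambda$.

For (b), use Section 3.3.2 with $M_*=M_{\rm s}$ and $q_z=1$. Then $a\asymp\varepsilon_n$. By (12), we can choose $\alpha_0$ with $\Pr(E_U)\ge4\alpha_0$.

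By (11) and (13), the probability that $E_U$ occurs and the intervals cover both $e^f$ and $e^{f'}$ is at least $4\alpha_0-2\alpha\ge2\alpha_0$. At $x=y_U/L$, these two functions equal $e^a$ and $1$. The width there is then at least $a$. This holds on average over the prior, and hence for some $f$. ∎

## 4 Examples

We evaluate the results in three cases. The log-intensities with $|f|\le1$ and total variation at most $1/2$ lie in $\mathcal F(1,1)$. Those with Lipschitz constant at most $1/2$ lie in $\mathcal F(1,\infty)$. For small $c_0$, the corresponding priors in Step 2 are supported on these smaller classes, so the lower bounds apply to them as well.

The table gives the exponent of $1/n$, ignoring logarithms.

| Class and criterion | $K=2,3$ | $K=4,5$ | $K=6,7$ | Poisson |
|---|---|---|---|---|
| Bounded variation, line: divergence | $1/2$ | $2/3$ | $2/3$ | $2/3$ |
| Bounded variation, plane: divergence | $1/3$ | $2/5$ | $3/7$ | $1/2$ |
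| Lipschitz, plane: interval width | $1/6$ | $1/5$ | $3/14$ | $1/4$ |

**Pair correlation only.** When $k=2$, the weights in Theorem 1(a) may be set to zero. The proof of Theorem 2(a) then shows that an unpenalized fit at a suitable resolution is rate optimal. At this order, $\ell_1$ regularization cannot improve the rate over any class $\mathcal F(s,p)$, even if the pair correlation is identically one.

**Intensities with edges.** For bounded variation in the plane, $\eta_K=k/(2k+2)$. The weight used at the finest level is of order $n^{-\gamma}$, with $\gamma=k/(2k+2)<1/2$. A penalty of this polynomial form appears in [1], where $n$ counts samples and $\gamma\in(0,1/2)$ is a free parameter. In the present setting, $\gamma$ is set by the number of correlation functions that one is willing to trust.

## 5 Conclusion

For bounded log-intensities in Besov balls, we have determined the out-of-sample accuracy that $K$ correlation functions can guarantee, apart from a logarithm in one boundary case. A regularized Poisson criterion attains it. For planar intensities with edges, and for simultaneous intervals at small error levels, every finite order leaves a polynomial gap to the Poisson case.

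The lower bounds concern assumptions on correlation functions. Stronger assumptions, such as a fixed dependence range together with light tails, exclude the processes constructed here. The sorted weights and the intervals require a known $K$ and a known bound $\kappa$, and the intervals also require $s$. We have not optimized the constants or the logarithmic factors.

## References

1. M. Osama, D. Zachariah and P. Stoica. Prediction of spatial point processes: regularized method with out-of-sample guarantees. *NeurIPS*, 2019. arXiv:2007.01592.
2. M. S. Bartlett. The spectral analysis of two-dimensional point processes. *Biometrika*, 1964.
3. D. L. Donoho and I. M. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 1998.
4. P. Reynaud-Bouret. Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. *Probab. Theory Related Fields*, 2003.
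5. S. Ivanoff, F. Picard and V. Rivoirard. Adaptive lasso and group-lasso for functional Poisson regression. *JMLR*, 2016.
6. M. del Álamo, H. Li and A. Munk. Frame-constrained total variation regularization for white noise regression. *Ann. Statist.*, 2021.
7. R. Waagepetersen. An estimating function approach to inference for inhomogeneous Neyman–Scott processes. *Biometrics*, 2007.
8. Y. Guan and J. M. Loh. A thinned block bootstrap variance estimation procedure for inhomogeneous spatial point patterns. *JASA*, 2007.
9. A. Choiruddin, J.-F. Coeurjolly and F. Letué. Convex and non-convex regularization methods for spatial point processes intensity estimation. *Electron. J. Stat.*, 2018.
10. M. N. M. van Lieshout. Infill asymptotics and bandwidth selection for kernel estimators of spatial intensity functions. arXiv:1904.05095.
11. G. Mastrilli. Minimax estimation of the structure factor of spatial point processes. arXiv:2511.14551.
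12. B. Delyon and A. Juditsky. On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.*, 1996.
13. R. Averkamp and C. Houdré. Wavelet thresholding for nonnecessarily Gaussian noise: functionality. *Ann. Statist.*, 2005.
14. A. J. Baddeley and B. W. Silverman. A cautionary example on the use of second-order methods for analyzing point patterns. *Biometrics*, 1984.
15. T. Kuna, J. L. Lebowitz and E. R. Speer. Realizability of point processes. *J. Stat. Phys.*, 2007.
16. D. J. Daley and D. Vere-Jones. *An Introduction to the Theory of Point Processes*, 2nd ed. Springer, 2003 and 2008.
17. A. Cohen. *Numerical Analysis of Wavelet Methods*. Elsevier, 2003.
18. M. Bogdan, E. van den Berg, C. Sabatti, W. Su and E. J. Candès. SLOPE—adaptive variable selection via convex optimization. *Ann. Appl. Stat.*, 2015.
19. P. C. Bellec, G. Lecué and A. B. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.*, 2018.
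20. I. Benjamini, O. Gurel-Gurevich and R. Peled. On K-wise independent distributions and Boolean functions. arXiv:1201.3261.
21. R. O'Donnell and Y. Zhao. On closeness to k-wise uniformity. *RANDOM*, 2018.
22. I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
23. G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
24. T. Runst and W. Sickel. *Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations*. De Gruyter, 1996.

## Appendix

### Moments of the noise

We prove (4). For $2\le t\le k$, the cumulant of order $t$ of $N(h)$ is the sum, over partitions $\{A_1,\dots,A_m\}$ of $\{1,\dots,t\}$, of

$$
\int\prod_{i=1}^mh(x_i/L)^{|A_i|}\,c_m(x_1,\dots,x_m)\,dx_1\cdots dx_m,
$$

where $c_1$ is the intensity [16].

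The weighted arithmetic–geometric mean inequality bounds the product in absolute value by $\sum_i(|A_i|/t)\,|h(x_i/L)|^t$. By the symmetry of $c_m$ and (1), the cumulant is therefore at most $Cn\int_{\mathcal X}|h|^t$ in absolute value.

For $h=\psi_{j,l}$ with $M_j\le n$, (2) gives

$$
\int|h|^t\le\|h\|_\infty^{t-2}\le Cn^{t/2-1}.
$$

The centered variable $\sqrt n\,\xi_{j,l}$ thus has bounded cumulants of orders $2,\dots,k$. Its $k$th moment is a polynomial in these cumulants, which proves (4). ∎

### Proof of Lemma 1

Write $P=\mathrm{Poi}(\nu)$, $P_\pm=\mathrm{Poi}((1\pm b)\nu)$ and $\overline P=(P_++P_-)/2$. Let $V$ be the space of polynomials of degree at most $K$.

First, uniformly in $\nu\ge\nu_0$,

$$
\|h\|_{L^2(P)}\le C\|h\|_{L^1(P)},\qquad h\in V. \tag{14}
$$

To see this, express $h$ as a polynomial in $(y-\nu)/\sqrt\nu$ and normalize its coefficient vector to length one. The standardized Poisson laws, with the standard normal law at $\nu=\infty$, depend continuously on $\nu\in[\nu_0,\infty]$, as do all their moments. Each of these laws has infinite support. Both norms in (14) are therefore continuous and positive on a compact set of coefficients and parameters, which proves (14).

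Next, let $\mathsf C_m$ be the orthonormal Charlier polynomials of $P$. Their generating function is

$$
(1+b)^ye^{-b\nu}=\sum_{m\ge0}\frac{(b\sqrt\nu)^m}{\sqrt{m!}}\,\mathsf C_m(y).
$$

It gives $\mathbb E_{P_\pm}\mathsf C_m=(\pm b\sqrt\nu)^m/\sqrt{m!}$. The odd degrees cancel under $\overline P$, and the largest even degree in $V$ is $k$. Expanding $h\in V$ in this basis and using (14), we obtain

$$
|\mathbb E_{\overline P}h|\le C\max(1,b^2\nu)^{k/2}\,\|h\|_{L^1(P)}.
$$

For small $c_1$, the functional $h\mapsto2\rho\,\mathbb E_{\overline P}h$ thus has norm at most $1/2$ on $V\subset L^1(P)$. By the Hahn–Banach theorem there is a function $\omega$, with $|\omega|\le1/2$, such that

$$
\mathbb E_P[\omega h]=2\rho\,\mathbb E_{\overline P}h\qquad\text{for all }h\in V.
$$

Define $P^*=2\rho\overline P+(1-\omega)P$. It integrates every $h\in V$, including $h=1$, exactly as $P$ does. It also dominates $\rho P_++P/2$. Hence it is a probability distribution with the required properties. ∎
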